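\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\mathrm{e}}

\title{Hybrid Zonotopes Need Linearly Many Continuous Generators to Represent ReLU Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that exact hybrid zonotope representations of ReLU networks need a number of continuous generators that is linear in the number of neurons, however many binary generators they use. This holds for every width and depth of at least two, already with one input and one output, for almost all weights in an open set. For wide and deep networks, the known count of four continuous generators per neuron is optimal within a factor of two. The same holds per time step in closed-loop reachability, although every step reuses the same weights. We also prove a quadratic tradeoff between generators and constraints, and we lower the known count of three constraints per neuron to two. The lower bounds extend to all mixed-integer linear formulations.
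\end{abstract}

\section{Introduction}
We determine, up to constant factors, the worst-case number of continuous generators in an exact hybrid zonotope for a fully connected ReLU network. Ortiz, Vellucci, Koeln, and Ruths \cite{ortiz} represent a network with $n_N$ neurons by adding $4n_N$ continuous generators, $n_N$ binary generators, and $3n_N$ constraints to the input set. In closed loop they pay this price at each of the $k$ time steps. For $L\geq2$ hidden layers of width $w\geq2$, so that $n_N=Lw$, we show the following, with no limit on the number of binary generators.
\begin{itemize}
\item Networks with one input and one output can require $(L-1)w/7$ continuous generators. If $O(n_N)$ continuous generators are used, they require $\Omega(n_N)$ constraints (Theorem \ref{thm:scalar} and Corollary \ref{cor:constraints}).
\item For large $w$, the $k$-step reachable set can require $2(1-\varepsilon)k(L-1)w$ continuous generators, in a state dimension that depends only on $k$ and $\varepsilon$ (Theorem \ref{thm:loop}).
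\item With the generator counts of \cite{ortiz}, it is enough to add $2kn_N+1$ constraints (Theorem \ref{thm:upper}).
\end{itemize}

The counts of \cite{ortiz} also appear in later software and training methods \cite{zonolab,chung}. Redundant generators can be removed from particular sets \cite{bird,zhang}, but we know of no result that limits how much an exact reduction can gain for neural networks. Work on mixed-integer formulations has concentrated on the strength of relaxations \cite{anderson} and on the number of integer variables \cite{lubin,cevallos}.

A linear lower bound is immediate when the input dimension $n$ is comparable to $n_N$. In control, $n$ is typically much smaller, and two standard arguments remain. The first counts affine pieces or their slopes. There are at most $(w+1)^{nkL}$ pieces \cite{serra}, so it gives at most $O(nkL\log w)$. The second counts real parameters, as Fiorini, Rothvo\ss, and Tiwary \cite{frt} and Padrol \cite{padrol} do for extended formulations of generic polytopes. This is the earlier work closest to ours. For fixed input and output dimension there are $O(Lw^2)$ weights, so it gives at most $O(w\sqrt L)$, with no growth in $k$. When $L=w$ and $k=1$, neither argument gets past order $n_N^{3/4}$. Nor can one simply add bounds over layers or time steps. A representation need not respect these divisions, and even the extension complexity of polytopes fails to be additive under Cartesian products \cite{liu}.

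Our argument looks at how the slopes of the network respond to its weights. Each slope of a hybrid zonotope is a rational function of a single matrix, and the gradient of that function has rank one. Hence products of $j$ sensitivities span a small space whenever the hybrid zonotope is small. The case $j=1$ is parameter counting, and letting $j$ grow recovers the missing factor $k\sqrt L$. Measuring complexity by the span of products is an idea of Shoup and Smolensky \cite{shoup}, developed further by Raz \cite{raz}. Here we apply it to derivatives with respect to the weights.

\textbf{Notation:} We write $[q]=\{1,\dots,q\}$, and $M_{IJ}$ for the submatrix of $M$ with rows $I$ and columns $J$. The all-ones vector is $\mathbf 1$, the indicator of a statement $E$ is $\mathbf 1[E]$, and $\e$ is Euler's number. A property holds for \emph{almost all $\theta$ near $\theta_0$} if it holds on an open ball around $\theta_0$, except on the zero set of a nonzero polynomial. The remaining points have full measure in the ball and include a dense set of rational points.

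\section{Hybrid Zonotopes and Their Slopes}
\begin{definition}[see \cite{bird}]
A \emph{hybrid zonotope} with $n_g$ continuous generators, $n_b$ binary generators, and $n_c$ constraints is a set
\begin{equation*}
\left\{G^c\xi^c+G^b\xi^b+c \;\middle|\;
\begin{matrix}\xi^c\in[-1,1]^{n_g},\ \xi^b\in\{-1,1\}^{n_b},\\ A^c\xi^c+A^b\xi^b=b\end{matrix}\right\},
\end{equation*}
where $b\in\R^{n_c}$ and all data are arbitrary real numbers. The entries of $\xi^c$ and $\xi^b$ are called \emph{factors}.
\end{definition}

Our bounds are expressed through
\begin{equation*}
r=\operatorname{rank}A^c\leq n_c,\qquad d=n_g-r.
\end{equation*}
Permuting or dropping coordinates of the set changes neither number. Since binary generators will be free of charge, a large number of pieces does not by itself force $n_g$ to be large.

\begin{example}[Sawtooth]\label{ex:saw}
Let $T_K(x)$ be the distance from $Kx$ to the nearest even integer. Its graph over $[0,1]$ has $K$ pieces and is described by
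\begin{equation*}
Kx=2i+v,\qquad y=2\max\{0,v\}-v,
\end{equation*}
where $x\in[0,1]$, $v\in[-1,1]$, and the integer $i$ is written in binary. One ReLU takes four continuous generators \cite[Lemma 1]{ortiz}, so five suffice for every $K$.
\end{example}

The next lemma removes the binary generators from the problem.

\begin{lemma}\label{lem:slope}
Let the hybrid zonotope $\mathcal Z\subset\R^{n+1}$ be the graph of a real function on a subset of $\R^n$. There is a matrix $M\in\R^{(r+n+1)\times d}$, whose last row we index by $*$, with the following property. If $\mathcal Z$ contains a segment of positive length with direction $(\nu,\mu)$, where $0\neq\nu\in\R^n$, then
\begin{equation}\label{eq:slope}
\mu=M_{*J}M_{IJ}^{-1}\bar\nu_I,\qquad \bar\nu=(0,\nu)\in\R^{r+n},
\end{equation}
for some nonempty $I\subseteq[r+n]$ and $J\subseteq[d]$ such that $M_{IJ}$ is invertible.
\end{lemma}
\begin{proof}
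Reorder the continuous factors so that $\ker A^c=\{(\zeta,Q\zeta):\zeta\in\R^d\}$ for some $Q\in\R^{r\times d}$. Let $M$ be the matrix of the map
\begin{equation*}
\zeta\mapsto\big(Q\zeta,\;G^c(\zeta,Q\zeta)\big).
\end{equation*}

Choose feasible factors for each point of the segment. The \emph{type} of a point records $\xi^b$, which continuous factors equal $1$, and which equal $-1$. There are finitely many types, so two distinct points share one. Call a continuous factor \emph{saturated} if it is $\pm1$ in this type. A multiple of the difference of the two continuous factor vectors lies in $\ker A^c$, vanishes on the saturated factors, and is mapped by $G^c$ to $(\nu,\mu)$.

Let $J_0$ index the unsaturated factors among the first $d$. Let $I_0$ consist of the $i\in[r]$ for which factor $d+i$ is saturated, together with $r+1,\dots,r+n$. We have found $\zeta\in\R^{J_0}$ with
\begin{equation}\label{eq:zeta}
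M_{I_0J_0}\zeta=\bar\nu_{I_0},\qquad M_{*J_0}\zeta=\mu.
\end{equation}

Suppose that $M_{I_0J_0}\zeta'=0$. Extended by zeros, $\zeta'$ defines a vector in $\ker A^c$ that vanishes on the saturated factors. Adding a small multiple of it to either of our two factor vectors preserves feasibility and leaves the first $n$ coordinates of the point unchanged. Since $\mathcal Z$ is a graph, the last coordinate is also unchanged, so $M_{*J_0}\zeta'=0$. Thus $M_{*J_0}$ lies in the row space of $M_{I_0J_0}$.

The matrix $M_{I_0J_0}$ is nonzero because $\nu\neq0$. Let $M_{IJ}$ be a largest invertible submatrix of it. The rows $I$ span its row space, so $M_{*J_0}=\lambda^\top M_{IJ_0}$ for some $\lambda$. The columns $J$ give $\lambda^\top=M_{*J}M_{IJ}^{-1}$, and \eqref{eq:zeta} gives $\mu=\lambda^\top\bar\nu_I$.
\end{proof}

\section{Lower Bounds for Neural Network Representation}
Consider the network $f_\theta:\R^n\to\R^m$ given by $x^0=x$ and
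\begin{align*}
x^{\ell+1}&=\phi(W^\ell x^\ell+b^\ell),\qquad \ell=0,\dots,L-1,\\
f_\theta(x)&=W^Lx^L+b^L.
\end{align*}
Here $\phi$ applies $\varphi(v)=\max\{0,v\}$ to each entry, every hidden layer has $w$ neurons, and $\theta$ lists all weights and biases.

We first give a criterion for an arbitrary family of functions $F_\theta:\mathcal X\to\R$, where $\mathcal X\subset\R^n$. A \emph{probe} $s$ at $\theta_0$ consists of a nonzero vector $\nu_s\in\R^n$ and a polynomial $\mu_s(\theta)$ such that, for all $\theta$ in a neighborhood of $\theta_0$, the graph of $F_\theta$ contains a segment of positive length with direction $(\nu_s,\mu_s(\theta))$.

For a network, any interior point of $\mathcal X$ at which no pre-activation vanishes supplies a probe in every direction. Indeed, the activation pattern is locally constant in $(x,\theta)$, and for a fixed pattern a directional derivative is a polynomial in the weights.

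Given a finite family $\mathcal S$ of probes, each parameter $\theta_i$ defines a \emph{sensitivity}, namely the function
\begin{equation*}
\mathcal S\to\R,\qquad s\mapsto\frac{\partial\mu_s}{\partial\theta_i}(\theta).
\end{equation*}
Let $H_j(\theta)$ be the dimension of the span of all pointwise products of $j$ sensitivities.

\begin{theorem}\label{thm:criterion}
Let $\mathcal S$ be a finite nonempty family of probes at $\theta_0$, and let $j\geq1$. For almost all $\theta$ near $\theta_0$, every hybrid zonotope equal to the graph of $F_\theta$ has $d\geq1$ and satisfies
\begin{equation}\label{eq:binom}
\binom{r+n+j}{j}\binom{d-1+j}{j}\geq H_j(\theta_0).
\end{equation}
In particular,
\begin{equation}\label{eq:product}
(r+n+j)(d+j)\geq(j/\e)^2H_j(\theta_0)^{1/j}.
\end{equation}
\end{theorem}
\begin{proof}
We use four standard facts about semialgebraic sets \cite{bcr,vdd}.
\begin{itemize}
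\item The image of a semialgebraic set under a coordinate projection is semialgebraic.
\item The projection has a semialgebraic section over that image.
\item A semialgebraic map on a nonempty open set is continuously differentiable on some nonempty open subset.
\item A semialgebraic set with empty interior lies in the zero set of a nonzero polynomial.
\end{itemize}

The number $H_j(\theta)$ is the rank of a matrix that is continuous in $\theta$. So there is an open ball $\mathcal U$ around $\theta_0$ on which all probes are valid and $H_j(\theta)\geq H_j(\theta_0)$. On $\mathcal U$, Lemma \ref{lem:slope} forces $d\geq1$.

Only finitely many pairs $(r,d)$ with $d\geq1$ violate \eqref{eq:binom}. Fix one, and for each $s\in\mathcal S$ fix nonempty sets $I_s\subseteq[r+n]$ and $J_s\subseteq[d]$ of equal size. Let $\mathcal E$ be the set of $\theta\in\mathcal U$ for which some $M\in\R^{(r+n+1)\times d}$ has every $M_{I_sJ_s}$ invertible and satisfies
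\begin{equation}\label{eq:system}
\mu_s(\theta)=M_{*J_s}M_{I_sJ_s}^{-1}(\bar\nu_s)_{I_s}\quad\text{for all }s\in\mathcal S.
\end{equation}
By Lemma \ref{lem:slope}, every $\theta\in\mathcal U$ with a representation violating \eqref{eq:binom} lies in one of these finitely many semialgebraic sets. It suffices to show that each has empty interior.

Suppose that $\mathcal E$ has interior points. Then on some nonempty open subset of $\mathcal U$ there is a continuously differentiable solution $M(\theta)$ of \eqref{eq:system}. Fix $\theta$ in this subset. Define $\lambda_s\in\R^{r+n+1}$ and $\zeta_s\in\R^d$ by
\begin{gather*}
(\lambda_s)_*=1,\qquad(\lambda_s)_{I_s}^\top=-M_{*J_s}M_{I_sJ_s}^{-1},\\
(\zeta_s)_{J_s}=M_{I_sJ_s}^{-1}(\bar\nu_s)_{I_s},
\end{gather*}
with all other entries zero. Differentiating \eqref{eq:system} gives the usual adjoint formula
\begin{equation*}
\frac{\partial\mu_s}{\partial\theta_i}=\lambda_s^\top\frac{\partial M}{\partial\theta_i}\,\zeta_s.
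\end{equation*}
The matrix in the middle does not depend on $s$, and the two vectors do not depend on $i$. Hence every product of $j$ sensitivities is a linear combination, with coefficients independent of $s$, of the monomials of degree $j$ in $\lambda_s$ and degree $j$ in $\zeta_s$. The number of these monomials is the left side of \eqref{eq:binom}. It is therefore at least $H_j(\theta)\geq H_j(\theta_0)$, contrary to the choice of $(r,d)$.

Finally, \eqref{eq:product} follows from $\binom{a}{j}\leq(\e a/j)^j$.
\end{proof}

We apply the criterion near the sawtooth network of \cite{montufar,telgarsky}. Put $u_1=w$ and $u_\alpha=2w(-1)^{\alpha-1}$ for $2\leq\alpha\leq w$. On $[0,1]$,
\begin{equation*}
T_w(x)=\sum_{\alpha=1}^w u_\alpha\,\varphi\Big(x-\frac{\alpha-1}{w}\Big).
\end{equation*}
Let $\theta_{\rm saw}$ have $W^0=\mathbf 1$, $W^\ell=\mathbf 1u^\top$ for $1\leq\ell<L$, and $W^L=u^\top$. Its biases are $b^\ell_\alpha=-(\alpha-1)/w$ for $\ell<L$, and $b^L=0$. This network computes the $L$-fold iterate of $T_w$, which is $T_{w^L}$. By Example \ref{ex:saw} five continuous generators suffice for it. Almost every small perturbation needs linearly many.

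\begin{theorem}\label{thm:scalar}
Let $n=m=1$, $w\geq2$, and $L\geq2$, and put $N'=2\lfloor L/2\rfloor w\geq(L-1)w$. For almost all $\theta$ near $\theta_{\rm saw}$, every hybrid zonotope equal to the graph of $f_\theta$ over $[0,1]$ satisfies
\begin{equation}\label{eq:scalar}
n_g\geq\frac{N'}{7},\qquad(r+L)(d+L)\geq\frac{N'^2}{30}.
\end{equation}
\end{theorem}
\begin{proof}
The function $T_w$ maps each interval $\mathcal I_i=(\frac{i-1}{w},\frac iw)$ onto $(0,1)$, with slope $\sigma_i=u_1+\dots+u_i=\pm w$. So for each $s\in\mathcal S=[w]^L$ there is a point of $(0,1)$ whose $(\ell-1)$-th iterate lies in $\mathcal I_{s_\ell}$ for all $\ell\in[L]$. At this point the first $s_\ell$ neurons of layer $\ell$ have positive pre-activation, and the others have negative pre-activation. We obtain a probe with $\nu_s=1$ and
\begin{equation}\label{eq:mus}
\mu_s(\theta)=W^LD_{s_L}W^{L-1}\cdots W^1D_{s_1}W^0,
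\end{equation}
where $D_i$ is diagonal with $i$ ones followed by zeros.

At $\theta_{\rm saw}$, for $1\leq\ell<L$,
\begin{equation*}
\frac{\partial\mu_s}{\partial W^\ell_{\beta\alpha}}
=u_\beta\,\mathbf 1[\alpha\leq s_\ell]\,\mathbf 1[\beta\leq s_{\ell+1}]\prod_{i\neq\ell,\ell+1}\sigma_{s_i}.
\end{equation*}
Divide by $u_\beta$ and take consecutive differences in $\alpha$ and in $\beta$, reading terms with index $w+1$ as zero. For each $(\alpha,\beta)\in[w]^2$ this gives a linear combination of sensitivities that is nonzero exactly where $(s_\ell,s_{\ell+1})=(\alpha,\beta)$.

Let $j=\lfloor L/2\rfloor$, and multiply one such function for each $\ell=1,3,\dots,2j-1$. The resulting $w^{2j}$ functions are nonzero and have disjoint supports. Thus $H_j(\theta_{\rm saw})\geq w^{2j}$. The second bound in \eqref{eq:scalar} follows from \eqref{eq:product}, because $j+1\leq L$ and $4\e^2<30$.

For the first bound, the binomial theorem gives $\binom{a+j}{j}\leq t^{-j}(1-t)^{-a}$ for $a\geq0$ and $0<t<1$. Apply this in \eqref{eq:binom} with $a=r+1$ and $a=d-1$ to get
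\begin{equation*}
(1-t)^{-n_g}\geq(wt)^{2j}.
\end{equation*}
Take $t=3/(2w)\leq3/4$. By convexity, $-\ln(1-t)\leq\frac43t\ln4=(\ln16)/w$. Therefore $n_g\geq2jw\ln(3/2)/\ln16>N'/7$.
\end{proof}

The bound on $n_g$ carries over to any $n$ and $m$ on the domain $[0,1]^n$, since setting $n-1$ inputs to zero and dropping $m-1$ outputs adds no generators. We next show that constraints must also grow linearly unless the generators grow faster than linearly.

\begin{corollary}\label{cor:constraints}
For every $C>0$ there is $\kappa>0$, independent of $w$ and $L$, such that the following holds for almost all $\theta$ near $\theta_{\rm saw}$. Every hybrid zonotope equal to the graph of $f_\theta$ over $[0,1]$ with $n_g\leq Cn_N$ has $n_c+1\geq\kappa n_N$.
\end{corollary}
\begin{proof}
Since $N'\geq2n_N/3$ and $d+L\leq(C+1)n_N$, \eqref{eq:scalar} gives $r+L\geq n_N/(68(C+1))$. This proves the claim when $w\geq136(C+1)$.

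For smaller $w$ we have $n_g+1\leq C'L$, where $C'$ depends only on $C$. The polynomials \eqref{eq:mus} have different sets of monomials, so they take $w^L$ distinct values for almost all $\theta$. With $\nu=1$, formula \eqref{eq:slope} produces at most $\sum_i\binom{r+1}{i}\binom di=\binom{n_g+1}{r+1}$ values. Writing $\rho=(r+1)/L$, we get $\ln2\leq\rho\ln(\e C'/\rho)$. The right side tends to zero with $\rho$. So $\rho$, and with it $(r+1)/n_N=\rho/w$, is bounded below by a positive function of $C$.
\end{proof}

\section{Lower Bounds for Closed-loop Reachability under Neural Network Control}
Consider the linear system with state $(x_t,\bar x_t)\in\R^{2n}$ and dynamics
\begin{equation}\label{eq:plant}
x_{t+1}=u_t,\qquad\bar x_{t+1}=\bar x_t,
\end{equation}
under the feedback $u_t=f_\theta(x_t)$, where $m=n$. Start from the zonotope $\mathcal R_0=\{(x,x):x\in[-1,1]^n\}$. The reachable set at time $k$ is
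\begin{equation*}
\mathcal R_k=\{(f_\theta^k(x),x):x\in[-1,1]^n\},
\end{equation*}
where $f_\theta^k$ is the $k$-fold iterate. Later time steps bring no new parameters, yet we show that each of them must be paid for.

We need a layer in which the input can select a few active neurons and choose which of them have negligible output. For disjoint finite sets of integers $\mathcal A$ and $\mathcal B$, define
\begin{equation*}
P_{\mathcal A,\mathcal B}(\alpha)=\prod_{\beta\in\mathcal B}(\alpha-\beta)^2\cdot\Big(1-2\prod_{\alpha'\in\mathcal A}(\alpha-\alpha')^2\Big).
\end{equation*}
This polynomial is at least $1$ on $\mathcal A$, zero on $\mathcal B$, and at most $-1$ at all other integers. We read such polynomials from the digits of the input, following the bit-extraction technique of \cite{bartlett}.

\begin{lemma}\label{lem:reader}
Fix $p\geq1$ and put $n=8(4p+1)^2+2$. For all large $w$ there is an integer $\omega=w-O(p^2\sqrt w)$ and, for every $\delta\in(0,1)$, a map $\Psi(x)=V\phi(Ux)$ on $\R^n$ with $w$ neurons that has the following property. Let $(\mathcal A_i,\mathcal B_i)$, $i\in[K]$, be any sequence of pairs of disjoint subsets of $[\omega]$, each of size at most $p$. Then there is $x\neq0$ such that in the evaluation of $\Psi^K(x)$:
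\begin{enumerate}
\item[(a)] no pre-activation is zero;
\item[(b)] in application $i$, each neuron $\alpha\in[\omega]$ has pre-activation $\delta+P_{\mathcal A_i,\mathcal B_i}(\alpha)$;
\item[(c)] the last coordinate of $\Psi^K(x)$ has derivative $1$ with respect to the output of any neuron $\alpha\in[\omega]$ in any application.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $q=\lceil\sqrt{w+1}\,\rceil$, $h=4(4p+1)^2$, and $\omega=w-2-h(2q-1)$. Each polynomial in (b) has degree at most $4p$. Its coefficients are integers of absolute value at most $3(w+1)^{4p}<q^{8p+2}$. Write each coefficient as a difference of two nonnegative integers with $8p+2$ digits in base $q$, which uses $h$ digits in all. We obtain a linear map $z\mapsto P_z$ from $\R^h$ to polynomials, and vectors $z^i\in\{0,\dots,q-1\}^h$ with $P_{z^i}=P_{\mathcal A_i,\mathcal B_i}$.

Write $x=(\gamma,z,\tau,y)\in\R\times\R^h\times\R^h\times\R$, and define $\Psi(x)=(\gamma^+,z^+,\tau^+,y^+)$ by
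\begin{align*}
\gamma^+&=\varphi(\gamma),\\
z^+&=3\sum_{c=0}^{q-2}\Big[\phi\big(\tau-(c+\tfrac13)\gamma\mathbf 1\big)-\phi\big(\tau-(c+\tfrac23)\gamma\mathbf 1\big)\Big],\\
\tau^+&=4q\big(\phi(\tau)-z^+\big),\\
y^+&=\varphi(y)+\sum_{\alpha=1}^{\omega}\varphi\big(\delta\gamma+P_z(\alpha)\big).
\end{align*}
This uses $\omega+2+h(2q-1)=w$ neurons and no biases. The neurons in the last sum are those numbered $1,\dots,\omega$.

Suppose that $\gamma=1$ and $\tau=z'+\tau'$, where $z'\in\{0,\dots,q-1\}^h$ and $\tau'\in(0,\frac14]^h$. Then $z^+=z'$ and $\tau^+=4q\tau'$, and no pre-activation involving $\tau$ is zero.

Set $\tau^K=\frac14\mathbf 1$ and $\tau^i=z^{i+1}+\tau^{i+1}/(4q)$ for $i<K$. By downward induction, all entries of $\tau^i$ lie in $(0,q)$. Starting from $x=(1,z^1,\tau^1,1)$, application $i$ therefore receives $(1,z^i,\tau^i,y)$ for some $y\geq1$. This gives (b). It also gives (a), because $\delta$ is not an integer.

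A neuron $\alpha\in[\omega]$ feeds only $y^+$, with weight $1$. The coordinate $y$ in turn feeds only $y^+$, through an active neuron with unit weights. This gives (c).
\end{proof}

The growth in $k$ will come from the following estimate. It is a standard consequence of Schur--Weyl duality, and we include a direct proof.

\begin{lemma}\label{lem:perm}
For a permutation $\pi$ of $[p]$ and $t,t'\in[k]^p$, let $\chi_\pi(t,t')=\prod_{i=1}^p\mathbf 1[t_i=t'_{\pi(i)}]$. The functions $\chi_\pi$ span a space of dimension at least $k^{2p}/(p+1)^{k^2-1}$.
\end{lemma}
\begin{proof}
Let $\operatorname{fix}(\pi)$ be the number of words in $[k]^p$ that are unchanged when their positions are permuted by $\pi$. The Gram matrix $G$ of the $\chi_\pi$ has entries $\operatorname{fix}(\pi'\pi^{-1})$, so $\operatorname{tr}G=p!\,k^p$.

By Burnside's lemma, $\sum_\pi\operatorname{fix}(\pi)^2$ is $p!$ times the number of orbits on pairs of words. An orbit is determined by how often each of the $k^2$ pairs of letters occurs, and these counts sum to $p$. Hence $\|G\|_F^2\leq(p!)^2(p+1)^{k^2-1}$. The Cauchy--Schwarz inequality for the nonzero eigenvalues gives $\operatorname{rank}G\geq(\operatorname{tr}G)^2/\|G\|_F^2$, which proves the claim.
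\end{proof}

\begin{theorem}\label{thm:loop}
For every $k\geq1$ and $\varepsilon\in(0,1)$ there are integers $n$ and $w_0$ with the following property. For all $L\geq2$ and $w\geq w_0$ there is $\theta_0$ such that, for almost all $\theta$ near $\theta_0$, every hybrid zonotope equal to the reachable set $\mathcal R_k$ of \eqref{eq:plant} satisfies
\begin{align}
(r+nL)(d+nL)&\geq(1-\varepsilon)\big(k(L-1)w\big)^2,\label{eq:loop1}\\
n_g&\geq2(1-\varepsilon)\,k(L-1)w.\label{eq:loop2}
\end{align}
\end{theorem}
\begin{proof}
Choose $p$ so large that
\begin{equation*}
\eta:=\big(\e^2(p+1)^{k^2}\big)^{-1/p}>1-\varepsilon.
\end{equation*}
Take $n$, $\omega$, and $\Psi$ from Lemma \ref{lem:reader}, with $w$ large enough that $\omega>2p$ and with $\delta$ to be chosen. Let $\theta_0$ have zero biases, $W^0=U$, $W^\ell=UV$ for $1\leq\ell<L$, and $W^L=V$. Then $f_{\theta_0}^k=\Psi^{kL}$.

Let $F_\theta$ be the last coordinate of $f_\theta^k$ on $[-1,1]^n$. Its graph arises from $\mathcal R_k$ by dropping and permuting coordinates. We apply Theorem \ref{thm:criterion} to $F_\theta$ with $j=p(L-1)$.

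\emph{Probes.} A \emph{selection} consists of a set $\mathcal A^\ell\subset[\omega]$ of $p$ neurons in layer $\ell$ and a set $\mathcal B^{\ell+1}\subset[\omega]$ of $p$ neurons in layer $\ell+1$, for each $1\leq\ell<L$. We put $\mathcal A^L=\mathcal B^1=\emptyset$ and require $\mathcal A^\ell\cap\mathcal B^\ell=\emptyset$ for all $\ell$. The number of selections is at least
\begin{equation}\label{eq:selections}
\big((\omega-2p)^p/p!\big)^{2(L-1)}.
\end{equation}
A \emph{schedule} assigns a time $t_\ell(\alpha)\in[k]$ to each $\alpha\in\mathcal A^\ell\cup\mathcal B^\ell$, in every layer $\ell$.

Let $s$ be a selection together with a schedule. Apply Lemma \ref{lem:reader} with $K=kL$, giving application $(t-1)L+\ell$ the parts of $\mathcal A^\ell$ and $\mathcal B^\ell$ that are scheduled at time $t$. Call the resulting input $x_s$. There are no biases, so all positive multiples of $x_s$ have the same activation pattern, with no zero pre-activation. A small multiple is interior to $[-1,1]^n$ and supplies a probe with $\nu_s=x_s$. The polynomial $\mu_s(\theta)$ is the last output, on input $x_s$, of the $k$-fold network with this pattern frozen and the biases removed.

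\emph{Sensitivities.} On input $x_s$, a neuron $\alpha\in[\omega]$ of layer $\ell$ is active exactly when it is selected and the time is $t_\ell(\alpha)$. Its output is then $\delta+c^\ell_\alpha(s)$. The number $c^\ell_\alpha(s)$ does not depend on $\delta$. It is at least $1$ for $\alpha\in\mathcal A^\ell$ and is zero for $\alpha\in\mathcal B^\ell$.

For $\alpha,\beta\in[\omega]$ and $1\leq\ell<L$, let $\Gamma^\ell_{\beta\alpha}$ be the sensitivity to $W^\ell_{\beta\alpha}$ at $\theta_0$. This weight is used once at each time. By (c), each use contributes the output of neuron $\alpha$ in layer $\ell$ if neuron $\beta$ in layer $\ell+1$ is active, and zero otherwise. Thus
\begin{equation}\label{eq:gamma}
\Gamma^\ell_{\beta\alpha}(s)=\big(\delta+c^\ell_\alpha(s)\big)\,\mathbf 1[t_\ell(\alpha)=t_{\ell+1}(\beta)]
\end{equation}
if both neurons are selected, and $\Gamma^\ell_{\beta\alpha}(s)=0$ otherwise.

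We bound the dimension spanned by products of these expressions with $\delta$ set to $0$. The expressions are continuous in $\delta$, so the same lower bound holds for all small $\delta>0$, and we choose one such value to define $\theta_0$.

\emph{Products.} For a selection and bijections $\pi_\ell:\mathcal A^\ell\to\mathcal B^{\ell+1}$, consider the product of $j$ factors
\begin{equation}\label{eq:monomial}
\prod_{\ell=1}^{L-1}\prod_{\alpha\in\mathcal A^\ell}\Gamma^\ell_{\pi_\ell(\alpha),\alpha}.
\end{equation}
Suppose that it is nonzero at a probe with selection $(\tilde{\mathcal A}^\ell,\tilde{\mathcal B}^\ell)_\ell$. Since $\delta=0$, we must have $\mathcal A^\ell\subseteq\tilde{\mathcal A}^\ell$, and hence $\mathcal A^\ell=\tilde{\mathcal A}^\ell$, for all $\ell$. We must also have $\mathcal B^\ell\subseteq\tilde{\mathcal A}^\ell\cup\tilde{\mathcal B}^\ell$, and disjointness gives $\mathcal B^\ell=\tilde{\mathcal B}^\ell$. So products belonging to different selections have disjoint supports.

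On probes with its own selection, \eqref{eq:monomial} equals
\begin{equation*}
c(s)\prod_{\ell=1}^{L-1}\prod_{\alpha\in\mathcal A^\ell}\mathbf 1\big[t_\ell(\alpha)=t_{\ell+1}(\pi_\ell(\alpha))\big]
\end{equation*}
by \eqref{eq:gamma}. Here $c(s)>0$ does not depend on the bijections, so it does not affect the dimension. The factor for layer $\ell$ is a function $\chi_\pi$ of the times assigned to $\mathcal A^\ell$ and $\mathcal B^{\ell+1}$. Different values of $\ell$ involve disjoint parts of the schedule, so the dimensions multiply. Lemma \ref{lem:perm} and \eqref{eq:selections} now give
\begin{equation*}
H_j(\theta_0)\geq\left(\frac{(\omega-2p)^{2p}\,k^{2p}}{(p!)^2(p+1)^{k^2-1}}\right)^{L-1}.
\end{equation*}

\emph{Counting.} From $p!\leq\e\sqrt p\,(p/\e)^p$ we get
\begin{equation*}
H_j(\theta_0)^{1/j}\geq\eta\big(\e k(\omega-2p)/p\big)^2.
\end{equation*}
Since $p\leq n$, we have $n+j\leq nL$. Thus \eqref{eq:product} yields
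\begin{equation*}
(r+nL)(d+nL)\geq\eta\big(k(L-1)(\omega-2p)\big)^2.
\end{equation*}
As $(\omega-2p)/w\to1$, this proves \eqref{eq:loop1} for large $w$. The inequality of arithmetic and geometric means then gives
\begin{equation*}
n_g=r+d\geq2\sqrt{1-\varepsilon}\,k(L-1)w-2nL.
\end{equation*}
Because $\sqrt{1-\varepsilon}>1-\varepsilon$ and $L\leq2(L-1)$, \eqref{eq:loop2} follows for large $w$. None of the thresholds on $w$ depends on $L$.
\end{proof}

\begin{corollary}\label{cor:open}
With $k=1$, the conclusions of Theorem \ref{thm:loop} also hold for the graph over $[-1,1]^n$ of a network with a single output.
\end{corollary}
\begin{proof}
For $k=1$ the proof uses only the last output, so the others can be deleted from the architecture.
\end{proof}

\section{Applications \& Comparisons}

\subsection{Mixed-Integer Linear Formulations}
The lower bounds are not caused by the box constraints on the factors. Consider any set of the form
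\begin{equation}\label{eq:milp}
\{G\xi+G'z+c:\xi\in\R^d,\ z\in\mathbb Z^{n_b},\ A\xi+A'z\leq b\}.
\end{equation}
Here $d$ is the number of continuous variables, and we let $r$ be the number of rows of $A$. Bounds on $\xi$ count as rows, and any row may be declared an equation.

\begin{corollary}
Theorems \ref{thm:criterion}, \ref{thm:scalar}, and \ref{thm:loop} hold for formulations \eqref{eq:milp}, with $n_g$ replaced by $r+d$.
\end{corollary}
\begin{proof}
The proofs use the representation only through Lemma \ref{lem:slope}. To prove that lemma for \eqref{eq:milp}, let $M$ be $A$ stacked on $G$, and let the type of a point record $z$ and the set of tight rows. There are countably many types, so two points of the segment share one. Take $J_0=[d]$, and let $I_0$ consist of the tight rows and the $n$ input rows. The argument from \eqref{eq:zeta} onward applies with tight rows in place of saturated factors.
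\end{proof}

\subsection{Two Constraints per Neuron}
In the other direction, about a third of the constraints in \cite{ortiz} can be removed without adding generators. We use the familiar fact that nonnegative quantities all vanish when their sum does.

\begin{theorem}\label{thm:upper}
Consider any linear system under feedback from a ReLU network with $n_N$ neurons. Let the initial set be a hybrid zonotope with counts $n_{g,0}$, $n_{b,0}$, and $n_{c,0}$. The set of trajectories $(x_0,\dots,x_k)$, and hence the reachable set at time $k$, is a hybrid zonotope with
\begin{gather*}
n_g=n_{g,0}+4kn_N,\qquad n_b=n_{b,0}+kn_N,\\
n_c=n_{c,0}+2kn_N+1.
\end{gather*}
The same counts with $k=1$ apply to the graph of the network over the initial set.
\end{theorem}
\begin{proof}
Number the $kn_N$ neuron evaluations in the order in which they occur. Each pre-activation $v_i$, network output, and state is an affine function of $x_0$ and of earlier neuron outputs. Let $a>0$ bound all $|v_i|$ over the initial set.

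For each $i$ introduce $v_i^+,v_i^-,s_i^+,s_i^-\in[0,1]$ and $z_i\in\{0,1\}$. After rescaling, these are four continuous factors and one binary factor. Use $av_i^+$ as the output of neuron $i$. Impose
\begin{gather}
v_i=a(v_i^+-v_i^-),\label{eq:u1}\\
v_i^++s_i^+-z_i=v_i^-+s_i^--(1-z_i)\label{eq:u2}
\end{gather}
for every $i$, and the single constraint
\begin{equation}\label{eq:u3}
\textstyle\sum_i(v_i^++s_i^+-z_i)=0.
\end{equation}

The left side of \eqref{eq:u2} is nonnegative if $z_i=0$, and the right side is nonnegative if $z_i=1$. So every term in \eqref{eq:u3} is nonnegative, and both sides of \eqref{eq:u2} must vanish. Thus $v_i^+=0$ if $z_i=0$, and $v_i^-=0$ if $z_i=1$. In both cases \eqref{eq:u1} gives $av_i^+=\varphi(v_i)$. By induction on $i$, all neuron outputs are correct.

Conversely, a true evaluation satisfies the constraints with $v_i^\pm=\varphi(\pm v_i)/a$, $z_i=\mathbf 1[v_i>0]$, $s_i^+=z_i-v_i^+$, and $s_i^-=1-z_i-v_i^-$.
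\end{proof}

This construction reduces the count only, and its convex relaxation may be weaker than that of \cite{ortiz}.

\subsection{The Remaining Gap}
The table lists worst-case costs per neuron and per time step. The lower bounds are limits as $w\to\infty$, then $L\to\infty$ and $\varepsilon\to0$. The second row refers to representations with at most four continuous generators per neuron and step.

\begin{center}
\begin{tabular}{lccc}
\hline
 & \cite{ortiz} & Theorem \ref{thm:upper} & Lower bound\\
\hline
Continuous generators & 4 & 4 & 2\\
Constraints & 3 & 2 & $2-\sqrt3$\\
\hline
\end{tabular}
\end{center}

For the last entry, put $\rho=r/(kn_N)$. In the limit, \eqref{eq:loop1} gives $\rho(4-\rho)\geq1$, so $\rho\geq2-\sqrt3$.

\section{Conclusions}
The linear number of continuous generators in \cite{ortiz} cannot be made sublinear, even for scalar networks and with unlimited binary generators. For wide and deep networks, no general exact method can save more than about half of them, in open loop or over a fixed horizon. With linearly many continuous generators, linearly many constraints are also necessary.

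These are worst-case statements about exact representation. They hold on open sets of weights, but they do not rule out savings for a particular trained network, for weights of low precision, or for approximations. We have not determined the optimal constants. In particular, it remains open whether fewer than four continuous generators per neuron always suffice.

\end{document}
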